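\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{On the zeros of non-negative functions in spaces of finite Harmonic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev has proposed to regard the solutions of an elliptic equation of order $2M$ as a multidimensional Chebyshev system of Harmonic Dimension $M$. The bound for the zeros, which defines the classical Chebyshev systems, is lost in this generalization. We determine what remains of it for the non-negative elements. Let the dimension $n\geq2$ be fixed, let $M\geq2$, and let the ellipticity ratio be at most $\kappa$. Then the largest possible multiplicity of a zero of a non-negative solution has the exact order $M+M^{2}/\log\frac{\sqrt{\kappa}+1}{\sqrt{\kappa}-1}$, which is $M^{2}\sqrt{\kappa}$ for $\kappa\geq2$. By duality, every positive form of degree $2M$ divides a sum of even powers of linear forms with an exponent of this order. This is optimal, whereas Reznick's theorem gives $M^{2}\kappa$. We also prove that the polyharmonic functions of order $M$ recover all positive measures with $k$ atoms if and only if $k<\binom{n+M-1}{n}$.
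\end{abstract}

\section{Introduction}

In \cite{K} Kounchev introduced a hierarchy of infinite-dimensional spaces which is to play in several variables the role that the finite-dimensional spaces play on an interval. Its basic members are the spaces
\begin{equation}
X_{M}=\left\{ u\in H^{2M}(D):P_{2M}u=0\text{ in }D\right\} ,\qquad P_{2M}=\sum_{|\alpha|\leq2M}a_{\alpha}(x)\partial^{\alpha},\label{XM}
\end{equation}
where $D\subset\R^{n}$ is a bounded domain and $P_{2M}$ is elliptic. Such a space is said to have \emph{Harmonic Dimension} $M$ and is called a \emph{Multidimensional Chebyshev system}. The name is justified in \cite{K} by interpolation, with the Dirichlet problem in the place of Hermite interpolation. The other classical definition of a Chebyshev system, by counting zeros, is set aside in the last section of \cite{K}. Indeed, the harmonic polynomials $\re(x_{1}+ix_{2})^{d}$ have zeros of every multiplicity, and for smooth variable coefficients a non-trivial solution may even vanish on an open set \cite{Plis}.

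Throughout the paper $n\geq2$, the elements of $X_{M}$ are real-valued, and the coefficients $a_{\alpha}\in C^{\infty}(D)$ are real. We choose the sign of $P_{2M}$ so that the principal symbol
\[
p_{x}(\xi)=\sum_{|\alpha|=2M}a_{\alpha}(x)\xi^{\alpha}
\]
is a \emph{positive form}, i.e. a homogeneous polynomial which is positive for $\xi\neq0$. The \textbf{ellipticity ratio} of a positive form $p$ is
\[
\kappa(p):=\max_{|\xi|=1}p(\xi)\Big/\min_{|\xi|=1}p(\xi).
\]

\subsection{Non-negative elements - a motivation via Chebyshev systems}

The Markov--Krein theory of moments uses the zero count mainly for the \emph{non-negative} elements of a Chebyshev system. These decide which positive measures are determined by their moments, and thereby connect the dimension of the system with sparsity. This suggests the following question.

\begin{quote}
\emph{Does the Harmonic Dimension of $X_{M}$ bound the multiplicity of the zeros of its non-negative elements? How many point masses can $X_{M}$ recover?}
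\end{quote}

For a Chebyshev system of $2M$ functions on an interval the two numbers are $2M-2$ and $M-1$. For $M=1$ the strong maximum principle gives the multiplicity $0$ in every dimension. For $M\geq2$ we will see that there is no bound in terms of $M$ alone. Our \textbf{main result}, Theorem \ref{Tmain}, says that for ellipticity ratio at most $\kappa$ the largest multiplicity is, up to factors depending only on $n$,
\begin{equation}
M+\frac{M^{2}}{\tau},\qquad\text{where }\tau=\tau(\kappa):=\log\frac{\sqrt{\kappa}+1}{\sqrt{\kappa}-1}.\label{tau}
\end{equation}
Thus the linear growth in $M$ is guaranteed only when $\kappa-1$ is exponentially small in $M$, and for $\kappa\geq2$ the order is $M^{2}\sqrt{\kappa}$. The same quantity is the largest degree of a non-negative entire solution of $p(\partial)u=0$. It also limits the number of point masses which $X_{M}$ can recover, and for $P_{2M}=\Delta^{M}$ we find this number exactly (Theorem \ref{Tsparse}).

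Let us indicate what was known. Positive solutions of elliptic equations of arbitrary order were studied by Kondrat'ev, Eidel'man and Pletneva \cite{KPE}, \cite{KE}, who obtained integral estimates of Harnack type. The \emph{finiteness} of the multiplicity follows from such estimates, and we claim no novelty for it. The best quantitative information known to us comes, by duality, from Reznick's theorem on Hilbert's seventeenth problem \cite{Rez}, which yields a bound of order $M^{2}\kappa$. The new points are the passage from $\kappa$ to $\sqrt{\kappa}$ with no loss in $M$, and the matching lower bound for all $M$ and $\kappa$. The upper bound rests on a test function adapted to the symbol: a negative power of the Laplace transform of the convex body $\{|\xi|^{2}+M^{-2}\sqrt{p(\xi)}\leq1\}$.

\subsection{Plan of the paper}

Sections \ref{Sclassical} and \ref{Sforms} recall the classical results and the tools which we use. In section \ref{Sindex} we reduce the question about multiplicities to an invariant of the principal symbol, the \emph{Chebyshev index}. In section \ref{Smain} we prove the main theorem and its consequence for sums of powers. Section \ref{Ssparse} treats sparse measures. The test function is constructed in the Appendix, section \ref{Sappendix}.

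\section{Markov's and Reznick's results - a reminder\label{Sclassical}}

The one-dimensional model for our results is the following (cf. \cite{KS}, chapters 1 and 2, or \cite{KN}).

\begin{proposition}
Let $X$ be spanned by an Extended Complete Chebyshev system of $2M$ functions on $[a,b]$. An interior zero of a non-negative $u\in X\setminus\{0\}$ has multiplicity at most $2M-2$. A positive measure whose support consists of $k$ interior points is determined among the positive measures by its integrals over $X$ if and only if $k\leq M-1$.
\end{proposition}

For even $d$ we denote by $\mathcal{Q}_{d}$ the cone of finite sums of $d$-th powers of real linear forms in $n$ variables. Reznick proved the following (\cite{Rez}, Theorem 3.12).

\begin{proposition}
\label{PReznick}If $p$ is a positive form of degree $2M$ and $r$ is an integer with
\[
r\geq\frac{nM(2M-1)}{2\log2}\,\kappa(p)-\frac{n+2M}{2},
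\]
then $|\xi|^{2r}p(\xi)\in\mathcal{Q}_{2M+2r}$.
\end{proposition}

M\"{u}ller-Hermes, Nechita and Reeb \cite{MNR} refined this bound, which remains linear in $\kappa$. If one asks only for a sum of \emph{squares}, then Fang and Fawzi \cite{FF} obtained the order $\sqrt{\kappa}$ for fixed $M\leq n$. It is asked in \cite{MNR} whether their technique gives anything for sums of powers. In Corollary \ref{Cpowers} we reach $\sqrt{\kappa}$ for sums of powers by a different method, with a multiplier which depends on $p$. For polynomials of one variable with positive coefficients, the use of adapted multipliers of low degree is classical, cf. \cite{Curtiss}. The two propositions above serve only for comparison and are not used in the proofs.

\section{A reminder on forms and log-concave measures\label{Sforms}}

Let $B_{r}$ be the open ball of radius $r$ about the origin. Let $\mathcal{H}_{d}$ be the space of real forms of degree $d$, with $\mathcal{H}_{d}=\{0\}$ for $d<0$, and put $\Vert g\Vert=\max_{|\xi|=1}|g(\xi)|$. By Banach's theorem \cite{Banach}, a form and its symmetric multilinear form have the same norm. Hence for $g\in\mathcal{H}_{d}$ and $j\leq d$,
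\begin{equation}
|\partial_{v_{1}}\cdots\partial_{v_{j}}g(\xi)|\leq\frac{d!}{(d-j)!}\,\Vert g\Vert\,|\xi|^{d-j}|v_{1}|\cdots|v_{j}|.\label{Banach}
\end{equation}
In particular the coefficient of $\xi^{\alpha}$ in $g$ is at most $d!\Vert g\Vert/\alpha!$ in modulus, and there are at most $n^{d}$ coefficients. Together with Cauchy's estimates this gives
\begin{equation}
|g(\partial)\Psi(z_{0})|\leq d!\,\Vert g\Vert\,(n/r)^{d}\sup|\Psi|\label{Cauchy}
\end{equation}
for every $\Psi$ holomorphic in the polydisc of radius $r$ about $z_{0}$, the supremum being taken over this polydisc.

The Fischer product $[f,g]=g(\partial)f$ is a scalar product on $\mathcal{H}_{d}$. It satisfies $[f,(a\cdot\xi)^{d}]=d!f(a)$ and $[f,pq]=[p(\partial)f,q]$. Thus for $p\in\mathcal{H}_{2M}$,
\begin{equation}
\left\{ f\in\mathcal{H}_{d}:p(\partial)f=0\right\} ^{\perp}=p\,\mathcal{H}_{d-2M}.\label{Fischer}
\end{equation}

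Finally, let $Y$ be a random vector with a log-concave density, and let $\eta=\theta\cdot(Y-\E Y)$ for some $\theta\in\R^{n}$. Borell's lemma gives $(\E|\eta|^{q})^{1/q}\leq Cq\,\E|\eta|$ for all $q\geq1$, with an absolute constant $C$ (cf. \cite{BGVV}, section 2.4). Hence there is an absolute constant $c\in(0,1)$, fixed from now on, such that
\begin{equation}
\E\eta^{2}=1\quad\text{implies}\quad\E|\eta|\geq2c\quad\text{and}\quad\E e^{c|\eta|}\leq2.\label{Borell}
\end{equation}

\section{Introducing the Chebyshev index and a Liouville type theorem\label{Sindex}}

The \emph{multiplicity} of a smooth function at a point is the degree of the first non-zero form in its Taylor expansion there, and is $\infty$ if there is none.

\begin{definition}
Let $p$ be a positive form of degree $2M$. Its \textbf{Chebyshev index} $\nu(p)$ is the supremum of the degrees of the non-zero forms $f\geq0$ which satisfy $p(\partial)f=0$.
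\end{definition}

The form $f=|x|^{2M-2}$ shows that $\nu(p)\geq2M-2$. Let $\gamma$ be the standard Gaussian measure. For $f\in\mathcal{H}_{d}$ we have $\int\Delta f\,d\gamma=\int x\cdot\nabla f\,d\gamma=d\int f\,d\gamma$, and therefore
\begin{equation}
\int\Delta^{M}f\,d\gamma=d(d-2)\cdots(d-2M+2)\int f\,d\gamma.\label{Gauss}
\end{equation}
It follows that the polyharmonic operator has the one-dimensional index,
\begin{equation}
\nu\left( |\xi|^{2M}\right) =2M-2.\label{nuPoly}
\end{equation}
By a linear change of variables, $\nu(p)=0$ whenever $M=1$.

\begin{theorem}
\label{Tlocal}1. Let $u\in X_{M}$ be non-negative and not identically zero. Then its multiplicity at every $x_{0}\in D$ is finite and at most $\nu(p_{x_{0}})$.

2. Let $p$ be a positive form. Every non-negative solution of $p(\partial)v=0$ in $\R^{n}$ is a polynomial of degree at most $\nu(p)$.
\end{theorem}

By the definition of $\nu(p)$, neither bound can be lowered for the operator $P_{2M}=p(\partial)$. For the proof we fix $x_{0}\in D$ and put
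\[
P^{h}=\sum_{|\alpha|\leq2M}h^{2M-|\alpha|}a_{\alpha}(x_{0}+hy)\,\partial_{y}^{\alpha},\qquad h\geq0.
\]
Then $P^{0}=p_{x_{0}}(\partial)$, and $v(y)=u(x_{0}+hy)$ solves $P^{h}v=0$ for $u\in X_{M}$. We need an estimate of the type considered in \cite{KPE}, \cite{KE}. We write $v_{\pm}=\max(\pm v,0)$.

\begin{lemma}
\label{LHarnack}For every $\rho>1$ there are $h_{\rho},C_{\rho}>0$ with the following property. If $0\leq h\leq h_{\rho}$ and $P^{h}v=0$ in a neighbourhood of $\overline{B}_{2\rho}$, then
\[
\int_{B_{\rho}}|v|\,dy\leq C_{\rho}\Big( \int_{B_{1}}|v|\,dy+\sup_{B_{2\rho}}v_{-}\Big) .
\]
\end{lemma}

\begin{proof}
Choose $h_{\rho}$ so that $x_{0}+h_{\rho}\overline{B}_{2\rho}\subset D$. Put $w=4\rho^{2}-|y|^{2}$ and let $N>2M$ be an integer. Uniformly for $y\in B_{2\rho}$ and $h\leq h_{\rho}$ the formal adjoint satisfies
\[
(P^{h})^{\ast}w^{N}=w^{N-2M}\left( N^{2M}p_{x_{0}+hy}(2y)+O(N^{2M-1})\right) .
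\]
For a large fixed $N$ this function is bounded in $B_{2\rho}$, positive for $1\leq|y|<2\rho$, and bounded away from zero for $1\leq|y|\leq\rho$, all uniformly in $h$. The identity $\int_{B_{2\rho}}v\,(P^{h})^{\ast}w^{N}dy=0$ now bounds the integral of $v_{+}$ over $B_{\rho}\setminus B_{1}$ as required, and the statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlocal}]
\textbf{(1)} Lemma \ref{LHarnack} with $\rho=2$ gives
\[
\int_{x_{0}+B_{2h}}u\,dx\leq C_{2}\int_{x_{0}+B_{h}}u\,dx\qquad\text{for }0<h\leq h_{2}.
\]
Iterating this, we see that if $u$ has infinite multiplicity at $x_{0}$, then $u=0$ near $x_{0}$. So the set of points of infinite multiplicity is open and closed in $D$, and hence empty. Let $f\in\mathcal{H}_{d}$ be the first non-zero Taylor form at $x_{0}$. Since $h^{-d}u(x_{0}+hy)\rightarrow f(y)$ with all derivatives, we get $f\geq0$ and $p_{x_{0}}(\partial)f=0$.

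\textbf{(2)} The equation $p(\partial)v=0$ is invariant under dilations, so the same doubling inequality holds for all $h>0$. Hence $v$ is a tempered distribution. By ellipticity its Fourier transform is supported at the origin, so $v$ is a polynomial. Its leading form is non-negative and is annihilated by $p(\partial)$.
\end{proof}

\begin{remark}
The more general spaces of First and Second Kind in \cite{K} consist of functions which solve an elliptic equation in each domain $D_{j}$ of a partition. Theorem \ref{Tlocal} applies to this equation in every $D_{j}$.
\end{remark}

\section{Generalization of the Chebyshev bound for multiplicities\label{Smain}}

Let $\nu_{n}(M,\kappa)$ be the supremum of the multiplicities of the non-negative functions $u\in X_{M}\setminus\{0\}$, over all spaces (\ref{XM}) with $\kappa(p_{x})\leq\kappa$ in $D$. By Theorem \ref{Tlocal},
\[
\nu_{n}(M,\kappa)=\sup\left\{ \nu(p):p\in\mathcal{H}_{2M}\text{ positive},\ \kappa(p)\leq\kappa\right\} .
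\]
Note that the number $\tau$ in (\ref{tau}) satisfies
\[
\sqrt{\kappa}=\coth\frac{\tau}{2},\qquad\cosh\tau=\frac{\kappa+1}{\kappa-1}.
\]

\begin{theorem}
\label{Tmain}For every $n\geq2$ there is a constant $C_{n}$ such that for all $M\geq2$ and $\kappa>1$,
\[
\frac{1}{6}\left( M+\frac{M^{2}}{\tau}\right) \leq\nu_{n}(M,\kappa)\leq C_{n}\left( M+\frac{M^{2}}{\tau}\right) .
\]
\end{theorem}

The main ingredient is the following result, which is proved in section \ref{Sappendix}.

\begin{theorem}
\label{Ttest}There is an integer $A\geq1$, depending only on $n$, with the following property. Let $M\geq2$, and let $p\in\mathcal{H}_{2M}$ satisfy $1/\kappa\leq p\leq1$ on the unit sphere. Then there is a Schwartz function $\phi$ such that
\begin{align}
p(\partial)\phi(x) & \geq\frac{1}{8\kappa}e^{-A|x|} & & \text{for }|x|\geq R:=6nM^{2}\sqrt{\kappa},\label{test1}\\
|p(\partial)\phi(x)| & \leq2^{A}(2M)!\,n^{3M} & & \text{for all }x\in\R^{n}.\label{test2}
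\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{Tmain}]
\textbf{(1)} Let $\kappa(p)\leq\kappa$ and $\Vert p\Vert=1$. Let $f\in\mathcal{H}_{d}\setminus\{0\}$ be non-negative with $p(\partial)f=0$. By homogeneity the integral of $f$ over $B_{2R}\setminus B_{R}$ is at least $2^{d}\int_{B_{R}}f\,dx$. Integration by parts and Theorem \ref{Ttest} give
\[
0=\int_{\R^{n}}f\,p(\partial)\phi\,dx\geq\left( \frac{2^{d}e^{-2AR}}{8\kappa}-2^{A}(2M)!\,n^{3M}\right) \int_{B_{R}}f\,dx.
\]
Hence
\[
d\log2\leq2AR+\log\left( 8\kappa\,2^{A}(2M)!\,n^{3M}\right) \leq C_{n}^{\prime}M^{2}\sqrt{\kappa}.
\]
If $\tau\leq2$ then $\sqrt{\kappa}\leq1+2/\tau\leq4/\tau$, and the upper bound follows.

\textbf{(2)} If $\tau\geq2$ then $\log\cosh\tau\geq\tau-\log2\geq\tau/2$, and the upper bound follows from Lemma \ref{LGauss} below.

\textbf{(3)} Write $\nu=\nu_{n}(M,\kappa)$. We have $\nu\geq2M-2\geq M\geq2$, and Lemma \ref{Lexample} below gives $\nu\geq M^{2}/(2\tau)-3$. Thus $M^{2}/\tau\leq2\nu+6\leq5\nu$, and $M+M^{2}/\tau\leq6\nu$.
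\end{proof}

The next lemma is Reznick's argument \cite{Rez} in dual form, applied to the difference $p-|\xi|^{2M}$. For large $\kappa$ it gives only the order $nM^{2}\kappa$.

\begin{lemma}
\label{LGauss}If $M\geq2$ and $\kappa(p)\leq\kappa$, then $\nu(p)\leq\max\left( 4M,\,5nM^{2}/\log\cosh\tau\right) $.
\end{lemma}

\begin{proof}
After multiplication by a constant, $p=|\xi|^{2M}+g$ with $\Vert g\Vert\leq\delta:=1/\cosh\tau$. Let $f\in\mathcal{H}_{d}\setminus\{0\}$ be a non-negative solution with $d\geq4M$. The positive numbers $m_{j}=\int f|x|^{2j}d\gamma$ satisfy $m_{j+1}=(d+n+2j)m_{j}$, so $m_{M-k}\leq d^{-k}m_{M}$. We use the Hermite--Hobson identity
\[
g(\partial)e^{-|x|^{2}/2}=e^{-|x|^{2}/2}\sum_{k=0}^{M}\frac{(-1)^{k}}{2^{k}k!}\Delta^{k}g(x).
\]
By (\ref{Banach}) we have $|\Delta^{k}g(x)|\leq(4nM^{2})^{k}\delta|x|^{2M-2k}$. Therefore
\[
\int\Delta^{M}f\,d\gamma=-\int g(\partial)f\,d\gamma\leq\delta\,e^{2nM^{2}/d}\,m_{M}.
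\]
We compare this with (\ref{Gauss}). Since $d-2j\geq d/2$ for $j<M$, we obtain
\[
\log\frac{1}{\delta}\leq\frac{2nM^{2}}{d}+\sum_{j=0}^{M-1}\log\frac{d+n+2j}{d-2j}\leq\frac{2nM^{2}+2nM+4M^{2}}{d}\leq\frac{5nM^{2}}{d}.
\]
\end{proof}

For the lower bound we take a symbol which oscillates as often as possible between its extreme values on a great circle,
\begin{equation}
p_{\ast}(\xi):=|\xi|^{2M}\cosh\tau-\tfrac{1}{2}\left( (\xi_{1}+i\xi_{2})^{2M}+(\xi_{1}-i\xi_{2})^{2M}\right) .\label{pstar}
\end{equation}
Its ellipticity ratio is $(\cosh\tau+1)/(\cosh\tau-1)=\kappa$.

\begin{lemma}
\label{Lexample}Let $M\geq2$, and let the integer $m\geq0$ satisfy $2m+1\leq M^{2}/(2\tau)$. Then there is a form $f(x_{1},x_{2})$ of degree $2m$ which is positive for $(x_{1},x_{2})\neq0$ and satisfies $p_{\ast}(\partial)f=0$.
\end{lemma}

\begin{proof}
\textbf{(1)} At the complex vector $\zeta=(\cos\omega,\sin\omega,0,\ldots,0)$ the form $p_{\ast}$ takes the value $\cosh\tau-\cos2M\omega$. This vanishes for $\omega_{j}=\pi j/M-i\sigma$, where $\sigma=\tau/(2M)$. With the corresponding vectors $\zeta_{j}$, the form
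\[
f(x)=\re\sum_{j=0}^{M-1}(\zeta_{j}\cdot x)^{2m}
\]
is annihilated by $p_{\ast}(\partial)$. It remains to show that
\begin{equation}
F(\theta)=\re\sum_{j=0}^{M-1}\cos^{2m}\left( \theta-\frac{\pi j}{M}+i\sigma\right) >0\qquad\text{for all real }\theta.\label{F}
\end{equation}
Our hypothesis reads $\tau\leq\lambda/4$, where $\lambda=M^{2}/(m+\frac{1}{2})$.

\textbf{(2)} Let $m<M^{2}$, so that $\lambda>1$. The binomial formula gives
\[
\frac{4^{m}}{M}F(\theta)=\binom{2m}{m}+2\sum_{k\geq1}\binom{2m}{m+kM}\cosh k\tau\,\cos2kM\theta.
\]
From $\frac{1-y}{1+y}\leq e^{-2y}$ for $y\geq0$ we get, for $1\leq l\leq m$,
\[
\binom{2m}{m+l}\Big/\binom{2m}{m}=\prod_{j=1}^{l}\frac{m+1-j}{m+j}\leq\exp\Big( -\frac{l^{2}}{m+\frac{1}{2}}\Big) .
\]
Hence the constant term dominates, because
\[
2\sum_{k\geq1}e^{-\lambda k^{2}}\cosh\frac{k\lambda}{4}\leq\sum_{k\geq1}\left( e^{-k^{2}+k/4}+e^{-k^{2}-k/4}\right) <0.81.
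\]

\textbf{(3)} Let $m\geq M^{2}$. Then $s:=\tanh\sigma$ satisfies $s\leq1/16$ and $2ms\leq M/4$. Reduce the $M$ angles $\theta-\pi j/M$ modulo $\pi$ to $[-\pi/2,\pi/2]$, and call them $\alpha_{0},\ldots,\alpha_{M-1}$ in the order of increasing modulus. Then
\[
\frac{j\pi}{2M}\leq|\alpha_{j}|\leq\frac{(j+1)\pi}{2M},\qquad|\alpha_{0}|+|\alpha_{1}|=\frac{\pi}{M}.
\]
Up to the factor $\cosh^{2m}\sigma$, the terms in (\ref{F}) are $z_{j}=(\cos\alpha_{j}-is\sin\alpha_{j})^{2m}$. Since $|z_{j}|=(1-(1-s^{2})\sin^{2}\alpha_{j})^{m}$, we have
\[
|\arg z_{j}|\leq\frac{M}{4}|\tan\alpha_{j}|,\qquad\frac{|z_{j}|}{|z_{0}|}\leq\exp\left( -\tfrac{3}{4}M^{2}(\sin^{2}\alpha_{j}-\sin^{2}\alpha_{0})\right) .
\]
As $|\tan\alpha_{0}|\leq2/M$, we get $\re z_{0}\geq|z_{0}|\cos\frac{1}{2}\geq\frac{7}{8}|z_{0}|$.

If $|\alpha_{1}|\leq\pi/3$, then $|\tan\alpha_{1}|\leq\frac{3\sqrt{3}}{\pi}|\alpha_{1}|\leq3\sqrt{3}/M$. Hence $|\arg z_{1}|<\pi/2$ and $\re z_{1}\geq0$. Otherwise $M=2$ and $|\alpha_{0}|<\pi/6$, so that $|z_{1}|\leq e^{-3/2}|z_{0}|<\frac{1}{4}|z_{0}|$.

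Finally, $|\sin\alpha_{j}|\geq j/M$ and $|\sin\alpha_{0}|\leq\pi/(2M)$ give
\[
\sum_{j\geq2}|z_{j}|\leq|z_{0}|\sum_{j\geq2}e^{-\frac{3}{4}(j^{2}-\pi^{2}/4)}<\frac{1}{3}|z_{0}|.
\]
Since $\frac{7}{8}>\frac{1}{4}+\frac{1}{3}$, this proves (\ref{F}).
\end{proof}

Theorem \ref{Tmain} has the following dual form, which should be compared with Proposition \ref{PReznick}.

\begin{corollary}
\label{Cpowers}Let $M\geq2$ and $\kappa>1$, and let $d$ be even.

1. If $d>C_{n}(M+M^{2}/\tau)$, then for every positive $p\in\mathcal{H}_{2M}$ with $\kappa(p)\leq\kappa$ there is a positive form $q$ such that $pq\in\mathcal{Q}_{d}$.

2. If $d<2M$ or $d+1\leq M^{2}/(2\tau)$, then the form $p_{\ast}$ in (\ref{pstar}) divides no non-zero element of $\mathcal{Q}_{d}$.
\end{corollary}

\begin{proof}
1. The $d$-th powers span $\mathcal{H}_{d}$, so $\mathcal{Q}_{d}$ has interior points, and these are positive forms. Suppose that the subspace $p\mathcal{H}_{d-2M}$ contains none of them. By separation there is $f\in\mathcal{H}_{d}\setminus\{0\}$ which is orthogonal to this subspace and satisfies $[f,g]\geq0$ for all $g\in\mathcal{Q}_{d}$. Then $f\geq0$, and $p(\partial)f=0$ by (\ref{Fischer}). This contradicts $d>\nu(p)$.

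2. The case $d<2M$ is clear. Otherwise let $p_{\ast}q=\sum_{j}(a_{j}\cdot\xi)^{d}$, and pair this identity with the form $f$ of Lemma \ref{Lexample}. We get $\sum_{j}f(a_{j})=0$, so the first two coordinates of every $a_{j}$ vanish. Thus $p_{\ast}q$ does not depend on $\xi_{1}$, which forces $q=0$.
\end{proof}

\section{Harmonic Dimension and sparse measures\label{Ssparse}}

For $M\geq2$ the distinct zeros of a non-negative solution cannot be counted, as the polyharmonic function $x_{1}^{2}$ shows. What can be counted is the number of point masses which the space is able to identify.

\begin{definition}
We say that a space $X\subset C(D)$ \textbf{recovers $k$ point masses} if the following holds. Whenever $\mu,\mu^{\prime}$ are finite positive measures with compact support in $D$, the support of $\mu$ has at most $k$ points, and $\int u\,d\mu=\int u\,d\mu^{\prime}$ for all $u\in X$, we have $\mu^{\prime}=\mu$.
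\end{definition}

No separation or general position of the points is assumed, and $\mu^{\prime}$ need not be atomic.

\begin{theorem}
\label{Tsparse}1. Let $x_{0}\in D$ and $\nu(p_{x_{0}})=2r$. Then $X_{M}$ does not recover $\binom{n+r}{n}$ point masses.

2. For $P_{2M}=\Delta^{M}$ the space $X_{M}$ recovers $k$ point masses if and only if
\[
k<\binom{n+M-1}{n}.
\]
\end{theorem}

\begin{remark}
The polynomials of degree less than $2M$ do not recover $M$ point masses in any dimension, as the Gauss quadrature on a segment shows. The gain from $M-1$ to about $M^{n}/n!$ is therefore due to the remaining, infinite-dimensional part of the polyharmonic space.
\end{remark}

\begin{proof}
\textbf{(1)} There are $k=\binom{n+r}{n}$ points $y_{1},\ldots,y_{k}\in\R^{n}$ such that no non-zero polynomial $f\geq0$ of degree at most $2r$ vanishes at all of them. We take the cubature nodes of Berens, Schmid and Xu \cite{BSX}. Let $e:\R^{n}\rightarrow\R^{n}$ be given by the elementary symmetric polynomials. Let the $y_{j}$ be its values at the $n$-element subsets of the $n+r$ Gauss--Legendre nodes in $[-1,1]$. The polynomial
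\[
f(e(t))\prod_{i<j}(t_{i}-t_{j})^{2}
\]
has degree at most $2(n+r)-2$ in each variable, so the product Gauss rule integrates it exactly over $[-1,1]^{n}$. If $f\geq0$ vanishes at all $y_{j}$, the integral is zero. Then $f$ vanishes on $e([-1,1]^{n})$, which has interior points, and so $f=0$.

\textbf{(2)} For a large integer $L$ put $h=L^{-2}$. Let $V_{L}\subset C(\overline{B}_{L})$ consist of the functions $v(y)=u(x_{0}+hy)$ with $u\in X_{M}$, and let $W_{L}$ be the subspace of those vanishing at all $y_{j}$. We claim that for some $L$,
\begin{equation}
\int_{B_{1}}v\,dy\leq L\sup_{B_{L}}v_{-}\qquad\text{for all }v\in W_{L}.\label{HB}
\end{equation}
Otherwise there are $v_{L}\in W_{L}$ with $\int_{B_{1}}v_{L}\,dy=1$ and $v_{L}\geq-1/L$ on $B_{L}$. By Lemma \ref{LHarnack} they are bounded in $L_{1}(B_{\rho})$ for every $\rho$ as $L\rightarrow\infty$. By the interior elliptic estimates a subsequence converges locally, with all derivatives, to an entire solution $v\geq0$ of $p_{x_{0}}(\partial)v=0$. This limit is not zero and vanishes at all $y_{j}$. By Theorem \ref{Tlocal} it is a polynomial of degree at most $2r$, contrary to step (1).

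\textbf{(3)} By the Hahn--Banach theorem the left side of (\ref{HB}) extends to a linear functional $\ell$ on $C(\overline{B}_{L})$ which satisfies the same inequality. Then $-\ell$ is a positive measure, and the positive measure $\omega=-\ell+\chi_{B_{1}}dy$ annihilates $W_{L}$. Hence $\omega$ agrees on $V_{L}$ with some $\sum_{j}c_{j}\delta_{y_{j}}$. For $t>\max|c_{j}|$ the positive measures
\[
\sum_{j}(c_{j}+t)\delta_{y_{j}}\qquad\text{and}\qquad\omega+t\sum_{j}\delta_{y_{j}}
\]
agree on $V_{L}$. They are different, since the second one dominates $\chi_{B_{1}}dy$. Their images under $y\mapsto x_{0}+hy$ prove item 1. By (\ref{nuPoly}) they also prove the necessity in item 2.

\textbf{(4)} Let $P_{2M}=\Delta^{M}$ and $k<\binom{n+M-1}{n}$, and let $\mu,\mu^{\prime}$ be as in the definition. Some polynomial $q\neq0$ of degree at most $M-1$ vanishes on the support of $\mu$. Since $q^{2}\in X_{M}$, we get $\int q^{2}d\mu^{\prime}=0$. So $\lambda=\mu^{\prime}-\mu$ is supported in $\{q=0\}$ and annihilates $X_{M}$. Uniqueness for signed measures on an algebraic set from their polyharmonic moments is due to Kounchev and Render \cite{KR}. We give a short proof of the case which we need.

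Suppose that $\lambda\neq0$. Let $F_{j}$ be the first non-zero Taylor form of $F(\xi)=\int e^{\xi\cdot x}d\lambda(x)$, and let $q_{0}$ be the leading form of $q$. From $q(\partial)F=0$ we get $q_{0}(\partial)F_{j}=0$. Since $[F_{j},f]=\int f\,d\lambda$ for $f\in\mathcal{H}_{j}$, formula (\ref{Fischer}) shows that $F_{j}$ is divisible by $Q^{M}$, where $Q=|\xi|^{2}$.

The polynomial $Q$ is prime in $\R[\xi]$. Write $q_{0}=Q^{a}q_{1}$ with $Q\nmid q_{1}$, and put $s=\deg q_{1}$. For every form $g$ we have
\begin{align*}
q_{1}(\partial)(Q^{l}g) & \equiv\tfrac{2^{s}l!}{(l-s)!}\,Q^{l-s}q_{1}g\pmod{Q^{l-s+1}} & & \text{for }l\geq s,\\
\Delta(Q^{l}g) & \equiv2l(2l+n-2+2\deg g)\,Q^{l-1}g\pmod{Q^{l}} & & \text{for }l\geq1.
\end{align*}
Since $a+s<M$, the operator $q_{0}(\partial)$ lowers the exact power of $Q$ in $F_{j}$ by precisely $a+s$. In particular $q_{0}(\partial)F_{j}\neq0$, a contradiction.
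\end{proof}

\section{Appendix, Proof of Theorem \ref{Ttest}\label{Sappendix}}

If $\log\phi$ were linear, then $p(\partial)\phi/\phi$ would equal $p(\nabla\log\phi)$ and be positive. A decaying $\phi$ must bend, and we have to arrange that it bends slowly in the directions in which $p$ has large relative variation. We obtain this from the Laplace transform of a suitable convex body. Its logarithmic derivatives are cumulants of a log-concave measure, so all of them are controlled by the second one. We borrow this last idea from the entropic barrier of Bubeck and Eldan \cite{BE}.

\medskip

\begin{proof}
Put $\varepsilon=\kappa^{-1/2}$, so that $\varepsilon^{2}|\xi|^{2M}\leq p(\xi)\leq|\xi|^{2M}$ and $R=6nM^{2}/\varepsilon$.

\textbf{(1)} \emph{The convex body.} On the closed unit ball $\sqrt{p}$ is $M$-Lipschitz and $\sqrt{p}+\frac{1}{2}M^{2}|\xi|^{2}$ is convex. It suffices to check this in each two-dimensional subspace. There $p$ is a positive binary form, so $p=|q|^{2}$ for a complex form $q$ of degree $M$. Thus $\sqrt{p}=\max_{t\in\R}\re(e^{it}q)$ is a maximum of real forms of degree $M$ and norm at most $1$. Each of these has both properties by (\ref{Banach}), and so does their maximum.

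We put
\[
G(\xi)=|\xi|^{2}+M^{-2}\sqrt{p(\xi)},\qquad K=\{\xi:G(\xi)\leq1\}.
\]
On the unit ball $G$ is $3$-Lipschitz and $G-\frac{1}{2}|\xi|^{2}$ is convex. Hence $K\subset B_{1}$ is a symmetric convex body, and $G=1$ on $\partial K$. With the constant $c$ from (\ref{Borell}) we define
\[
r=512n,\qquad A=\left\lceil \frac{4r^{2}n^{2}}{c^{4}}\right\rceil ,\qquad Z(x)=\frac{1}{|K|}\int_{K}e^{x\cdot\xi}d\xi,\qquad\phi=Z^{-A}.
\]

\textbf{(2)} \emph{The global bound.} By symmetry and $K\subset B_{1}$ we have $1\leq Z(x)\leq e^{|x|}$. Also $Z$ grows exponentially, since $K$ contains a ball about the origin. For $|y|\leq1$ we have $\re Z(x+iy)\geq Z(x)\cos1\geq Z(x)/2$. So $\phi$ is holomorphic in the tube $|y|<1$, and there
\[
|\phi(x+iy)|\leq2^{A}\phi(x)\leq2^{A}.
\]
By Cauchy's estimates $\phi$ is a Schwartz function. Inequality (\ref{Cauchy}) with the radius $n^{-1/2}$ gives (\ref{test2}).

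\textbf{(3)} \emph{The barycenter.} From now on we fix $x$ with $|x|\geq R$. Let $Y$ be a random vector in $K$ with density proportional to $e^{x\cdot\xi}$. Let $b$ be its mean and $\Sigma$ its covariance matrix. The following bound for $b$ is that of Kalai and Vempala \cite{KV}. If $\xi_{0}$ maximizes $x\cdot\xi$ on $K$, then
\[
t^{n}\int_{K}e^{tx\cdot(\xi-\xi_{0})}d\xi=\int_{t(K-\xi_{0})}e^{x\cdot\xi}d\xi
\]
is non-decreasing for $t>0$. Its logarithmic derivative at $t=1$ gives $x\cdot(\xi_{0}-b)\leq n$. Hence the ray from $b$ in the direction of $x$ meets $\partial K$ within the distance $n/|x|$, and
\begin{equation}
1-G(b)\leq\frac{3n}{R}=\frac{\varepsilon}{2M^{2}}.\label{Gb}
\end{equation}
It follows that $|b|^{2}\geq1-\frac{3}{2M^{2}}$. By Bernoulli's inequality and $M\geq2$,
\begin{equation}
p(b)\geq\varepsilon^{2}|b|^{2M}\geq\varepsilon^{2}\Big( 1-\frac{3}{2M}\Big) \geq\frac{\varepsilon^{2}}{4}.\label{pb}
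\end{equation}

\textbf{(4)} \emph{The ellipsoid of inertia.} Put $T=c\,\Sigma^{1/2}$. For every $\theta\in\R^{n}$ the variable $\eta=\theta\cdot(Y-b)$ has mean zero, and (\ref{Borell}) gives
\[
|T\theta|\leq\tfrac{1}{2}\E|\eta|=\E\eta_{+}\leq\max_{\xi\in K}\theta\cdot(\xi-b).
\]
This is an inequality between support functions, so $b+T\overline{B}_{1}\subset K$. Let $v\in T\overline{B}_{1}$. Then $G(b\pm v)\leq1$, and (\ref{Gb}) yields
\[
G(b+v)+G(b-v)-2G(b)\leq\varepsilon M^{-2}.
\]
By step (1) the left side is at least $|v|^{2}$. By the definition of $G$ it is also at least $M^{-2}(\sqrt{p(b+v)}-2\sqrt{p(b)})$. Since $\varepsilon\leq2\sqrt{p(b)}$ by (\ref{pb}), we obtain
\begin{equation}
|v|\leq\frac{\sqrt{\varepsilon}}{M},\qquad p(b+v)\leq16\,p(b)\qquad\text{for }v\in T\overline{B}_{1}.\label{ellipsoid}
\end{equation}

\textbf{(5)} \emph{The Taylor forms of the symbol.} Write
\[
p(b+Tw)=p(b)+\sum_{k=1}^{2M}g_{k}(w),\qquad g_{k}\in\mathcal{H}_{k}.
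\]
We claim that
\begin{equation}
k!\,\Vert g_{k}\Vert\leq63\cdot2^{k}\,p(b)\qquad\text{for all }k\geq1.\label{gk}
\end{equation}
Inequality (\ref{Banach}) and the first bound in (\ref{ellipsoid}) give $k!\Vert g_{k}\Vert\leq(2\sqrt{\varepsilon})^{k}$. For $k\geq4$ this is at most $2^{k}\varepsilon^{2}\leq4\cdot2^{k}p(b)$. So (\ref{gk}) holds for these $k$, and
\[
\sum_{k\geq4}\Vert g_{k}\Vert\leq4p(b)\sum_{k\geq4}\frac{2^{k}}{k!}\leq5p(b).
\]
Now let $|w|=1$. By the second bound in (\ref{ellipsoid}), the cubic $p(b)+\sum_{k=1}^{3}g_{k}(w)t^{k}$ is bounded in modulus by $21p(b)$ for $-1\leq t\leq1$. By V. Markov's inequality, the coefficients of a cubic are at most $4$ times its maximum modulus on $[-1,1]$. Hence $\Vert g_{k}\Vert\leq84p(b)$ for $k=1,2,3$. This completes the proof of (\ref{gk}), because $2^{k}/k!\geq4/3$ for these $k$.

\textbf{(6)} \emph{The action of the operator.} Put $W=\Sigma^{-1/2}(Y-b)$ and
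\[
\Psi(z)=\left( \E\exp\Big( -\frac{z\cdot W}{cA}\Big) \right) ^{-A}.
\]
From $Z(x-y/A)=Z(x)\,\E e^{-y\cdot Y/A}$ we get
\[
\phi(x-y/A)=\phi(x)\,e^{b\cdot y}\,\Psi(Ty).
\]
We apply $p(\partial_{y})$ at $y=0$. Since $T$ is symmetric and $\Psi(0)=1$, the result is the exact formula
\begin{equation}
\frac{p(\partial)\phi(x)}{A^{2M}\phi(x)}=p(b+T\partial)\Psi(0)=p(b)+\sum_{k=1}^{2M}g_{k}(\partial)\Psi(0).\label{exact}
\end{equation}

\textbf{(7)} \emph{The remainder.} Each coordinate $W_{j}$ has mean $0$ and variance $1$. By (\ref{Borell}) and convexity, the variable $S=\frac{c}{n}\sum_{j}|W_{j}|$ satisfies $\E e^{S}\leq2$. Let $z\in\mathbb{C}^{n}$ with all $|z_{j}|\leq r$, and put $\zeta=-z\cdot W/(cA)$. Then $\E\zeta=0$ and $|\zeta|\leq\beta S$, where $\beta=rn/(c^{2}A)\leq1$. The exponential series gives $|e^{\zeta}-1-\zeta|\leq\beta^{2}e^{S}$. By the choice of $A$,
\[
|\E e^{\zeta}-1|\leq2\beta^{2}\leq\frac{1}{2A}.
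\]
Hence $\Psi$ is holomorphic in the polydisc of radius $r$, and there $|\Psi|\leq(1-\frac{1}{2A})^{-A}\leq2$. From (\ref{Cauchy}) and (\ref{gk}) we obtain
\[
\sum_{k=1}^{2M}|g_{k}(\partial)\Psi(0)|\leq126\,p(b)\sum_{k\geq1}\Big( \frac{2n}{r}\Big) ^{k}=\frac{126}{255}\,p(b)<\frac{p(b)}{2}.
\]
Now (\ref{exact}), (\ref{pb}) and $Z(x)\leq e^{|x|}$ give
\[
p(\partial)\phi(x)\geq\tfrac{1}{2}\,p(b)\,\phi(x)\geq\frac{\varepsilon^{2}}{8}e^{-A|x|},
\]
which is (\ref{test1}).
\end{proof}

\section{Conclusion and open problems}

The spaces of Harmonic Dimension $M$ keep a part of the zero set theory of Chebyshev systems, provided that one looks only at their non-negative elements. On an interval the multiplicity of a zero is governed by the dimension alone. In several variables this remains so for second order equations, and the one-dimensional bound $2M-2$ holds also for $\Delta^{M}$. In general the shape of the symbol enters, to the extent given by (\ref{tau}). The following problems remain open.

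\begin{enumerate}
\item Our proof gives $C_{n}=O(n^{5})$, while the lower bound uses only two variables. Find the true dependence of $\nu_{n}(M,\kappa)$ on $n$.

\item For $n=2$, does the form $p_{\ast}$ in (\ref{pstar}) have the largest Chebyshev index among the forms of the same degree and ellipticity ratio?

\item For operators other than $\Delta^{M}$, Theorem \ref{Tsparse} gives only an upper bound. For fixed $n$ and $M$, can the number of recoverable point masses tend to infinity with $\kappa$?
\end{enumerate}

\end{document}
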